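# Short Proofs of Corrected Convergence Theorems for the Logarithmic-Quadratic Proximal Point Scalarization Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the convergence theorem in the 2008 preprint of Gregório and Oliveira on logarithmic-quadratic proximal scalarization. It requires the logarithmic weights $\beta_k$ to be bounded and to have summable reciprocals, so it holds vacuously. We show that it becomes false when either requirement is deleted. Keeping summability, with bounded quadratic weights, we derive from one comparison inequality that the scalarization variables converge to a positive vector and that every cluster point of the iterates is weak Pareto. The iterates are bounded if the initial level set is bounded. They then converge under strict convexity of the scalarization, or under a further summability condition. We also give a short proof of full convergence for the later form of the method, which forbids any objective to increase, assuming a strict scalar representation, a bounded initial level set and bounded quadratic weights.

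**Keywords:** proximal point algorithm, scalar representations, multiobjective programming, weak Pareto points.

## 1 Introduction

Multiobjective programming deals with the simultaneous minimization of the components of a map $F:\mathbb R^n\to\mathbb R^m$. A common approach is to minimize a real function that respects the order of the values of $F$; see Luc [8]. Proximal methods for such problems were studied by Bonnel, Iusem and Svaiter [4].

Gregório and Oliveira [5] proposed to minimize a scalarization $f(x,z)$ in both variables. Their step carries a quadratic penalty of weight $\mu_k$ on $x$ and a logarithmic penalty of weight $\beta_k$ on $z$, after Auslender, Teboulle and Ben-Tiba [2]. Their main result, [5, Theorem 1], is the following statement. Properties (P1)–(P4) are recalled in Section 3.

> **(GO)** Let $F$ be convex and let $f$ satisfy (P1)–(P4). If the positive sequences $\{\mu_k\}$ and $\{\beta_k\}$ are bounded and $\sum_k1/\beta_k<\infty$, then $\{(x^k,z^k)\}$ is bounded and $\{x^k\}$ converges to a weak Pareto point.

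Read literally, (GO) has a one-line proof: a bounded positive sequence has $\sum_k1/\beta_k=\infty$, so the hypotheses never hold. The argument in [5] does not use the boundedness of $\{\beta_k\}$, and it is natural to delete that hypothesis. **The resulting statement is false, so we do not prove it without further assumptions.** Deleting summability instead also gives a false statement. The faulty step in [5] is the claim that $f(\bar x,z^{k+1})\le f(x^{k+1},z^{k+1})$ for every weak Pareto point $\bar x$.

The journal version [6] changes the method. According to Rocha, Oliveira and Gregório [9], whose account of [6] we rely on, it restricts each step to $\Omega^k=\{x:F(x)\le F(x^k)\}$, takes $f$ to be a strict scalar representation, and assumes $\Omega^0$ bounded. The paper [9] extends that method to quasi-distances. Using limiting subdifferentials and normal cones, it proves that cluster points are weak Pareto when $\mu_k$ is bounded above and away from zero.

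We treat both forms of the method.

- For the original form, with $\{\mu_k\}$ bounded and $\sum_k1/\beta_k<\infty$, Theorem 1 shows that $z^k$ has a positive limit and that all cluster points of $\{x^k\}$ are weak Pareto. It gives boundedness when the initial level set of $f$ is bounded. The proof only compares the new iterate with the points $(x,z^k)$. It needs no subgradients, optimality conditions, Fejér monotonicity or (P4). Corollary 1 gives two additional conditions, each of which yields convergence of the whole sequence.
- For the later form, under the assumptions just described and with $\{\mu_k\}$ bounded, Theorem 2 gives the entire conclusion of (GO). It needs no subdifferential calculus, no lower bound on $\mu_k$ and no condition on $\beta_k>0$.

Several ingredients are known. The monotonicity of $f(x^k,z^k)$ and the segment argument in Theorem 1 appear in [9, Propositions 4.4 and 4.3], the latter for a stopping criterion. Inequality (5) is the usual proximal estimate; see Güler [7]. Fejér monotonicity with respect to $\bigcap_k\Omega^k$, used in Theorem 2, goes back to [4] and is also used by Apolinário, Papa Quiroz and Oliveira [1]. Bolte and Pauwels [3] give nonconvergence examples for other convex methods. We have not seen elsewhere the product argument for $z^k$ in Theorem 1, or Example 2.

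Sections 2 and 3 fix the setting. Section 4 analyzes the original method, Section 5 treats constraints and the later method, and Section 6 contains the counterexamples. We conclude in Section 7.

## 2 Preliminaries

Let $F:\mathbb R^n\to\mathbb R^m$ have convex components, and let $C\subset\mathbb R^n$ be nonempty, closed and convex. We study

$$\min\{F(x):x\in C\}.\tag{1}$$

The unconstrained problem of (GO) is the case $C=\mathbb R^n$. We write $u\le w$ if $u_i\le w_i$ for all $i$, and $u\ll w$ if $u_i<w_i$ for all $i$. A point $x^*\in C$ is *weak Pareto* if no $y\in C$ satisfies $F(y)\ll F(x^*)$.

We use three textbook facts.

- A finite convex function on an open convex set is continuous.
- If $r_k>0$ and $\sum_k|r_k-1|<\infty$, then $\prod_kr_k$ converges to a positive number.
- If $\psi-\frac\mu2\|\cdot\|^2$ is convex and $\bar x$ minimizes $\psi$ on a convex set, then $\psi(x)\ge\psi(\bar x)+\frac\mu2\|x-\bar x\|^2$ on that set.

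## 3 Scalar representation and convexity

**Definition 1** *A function $s:\mathbb R^n\to\mathbb R$ is a weak scalar representation of $F$ if $F(x)\ll F(y)$ implies $s(x)<s(y)$. It is a strict scalar representation if, in addition, $F(x)\le F(y)$ implies $s(x)\le s(y)$.*

By definition, a minimizer over $C$ of a weak scalar representation is weak Pareto. The properties required of $f:\mathbb R^n\times\mathbb R^m_{++}\to\mathbb R$ in [5] are these:

- **(P1)** $f\ge0$;
- **(P2)** $f$ is jointly convex, and hence continuous;
- **(P3)** each $f(\cdot,z)$ is a weak scalar representation of $F$;
- **(P4)** the gradient $h=\nabla_zf$ exists and extends to a continuous map $\mathbb R^n\times\mathbb R^m\to\mathbb R^m_+$.

The example given in [5] is $f(x,z)=\sum_i\exp(z_i+F_i(x))$. We assume (P1)–(P3) throughout and mention (P4) when it is needed.

## 4 Logarithmic-quadratic proximal point scalarization method

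Put $g(t)=t-\log t-1$ and $D(z,u)=\sum_ig(z_i/u_i)$. Since $\log t=2\log\sqrt t\le2(\sqrt t-1)$, we have

$$g(t)\ge(\sqrt t-1)^2\qquad(t>0).\tag{2}$$

Given $x^0\in C$, $z^0\in\mathbb R^m_{++}$ and weights $\beta_k,\mu_k>0$, the method takes $(x^{k+1},z^{k+1})$ to be the minimizer over $C_k\times\mathbb R^m_{++}$ of

$$\varphi^k(x,z)=f(x,z)+\beta_kD(z,z^k)+\frac{\mu_k}2\|x-x^k\|^2.\tag{3}$$

The original method has $C_k=C$. The two lemmas below hold for any closed convex $C_k$ containing $x^k$. We write $v_k=f(x^k,z^k)$ and $D_k=D(z^{k+1},z^k)$.

**Lemma 1 (Well-posedness)** *The minimizer exists and is unique.*

**Proof.** The function $\varphi^k$ is continuous and strictly convex. Its sublevel sets are compact, because $f\ge0$, $g\ge0$, and $g(t)\to\infty$ as $t\to0$ or $t\to\infty$. ■

**Lemma 2 (Comparison)** *For every $x\in C_k$,*

$$v_{k+1}+\beta_kD_k\le f(x,z^k)+\frac{\mu_k}2\|x-x^k\|^2,\tag{4}$$

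$$v_{k+1}-f(x,z^{k+1})\le\frac{\mu_k}2\left(\|x^k-x\|^2-\|x^{k+1}-x\|^2\right).\tag{5}$$

**Proof.** Inequality (4) follows from $\varphi^k(x^{k+1},z^{k+1})\le\varphi^k(x,z^k)$. Inequality (5) follows from the third fact of Section 2, applied to $\psi=\varphi^k(\cdot,z^{k+1})$. In both cases we drop the nonnegative term $\frac{\mu_k}2\|x^{k+1}-x^k\|^2$ from the left side. ■

The main theorem uses only (4).

**Theorem 1 (Convergence)** *Assume (P1)–(P3), $C_k=C$, $\mu_k\le\mu$ for all $k$, and $\sum_k1/\beta_k<\infty$. Then:*

*(a) $\{z^k\}$ converges to some $z^*\in\mathbb R^m_{++}$;*

*(b) every cluster point of $\{x^k\}$ minimizes $f(\cdot,z^*)$ on $C$, and so is weak Pareto;*

*(c) if $L=\{x\in C:f(x,z^0)\le v_0\}$ is bounded, then $\{x^k\}$ is bounded.*

**Proof.** (a) Taking $x=x^k$ in (4) gives $\beta_kD_k\le v_k-v_{k+1}$. Hence $v_k$ decreases to some $v\ge0$, and $\sum_k\beta_kD_k\le v_0$. By (2),

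$$2\left|\sqrt{z_i^{k+1}/z_i^k}-1\right|\le2\sqrt{D_k}\le\beta_kD_k+\frac1{\beta_k}.$$

The right side is summable. The telescoping product $\prod_k\sqrt{z_i^{k+1}/z_i^k}$ therefore has a positive limit, and so does $z_i^k$.

(b) Let $x^k\to x^*$ along a subsequence. Then $v=f(x^*,z^*)$, and passing to the limit in (4) gives

$$f(x^*,z^*)\le f(x,z^*)+\frac\mu2\|x-x^*\|^2\qquad(x\in C).$$

Take $x=x^*+\lambda(y-x^*)$ with $y\in C$ and $0<\lambda<1$. Convexity yields $f(x^*,z^*)\le f(y,z^*)+\frac{\lambda\mu}2\|y-x^*\|^2$. Now let $\lambda\to0$.

(c) Choose $R$ with $\|x-x^0\|<R$ on $L$. The convex set $\{(x,z):x\in C,\ f(x,z)\le v_0\}$ contains all the iterates. If $\{x^k\}$ were unbounded, the segments from $(x^0,z^0)$ to distant iterates would contain points with $\|x-x^0\|=R$. Since $\{z^k\}$ is bounded, these points would accumulate at some $(y,z^0)$. Then $y\in L$ and $\|y-x^0\|=R$, a contradiction. ■

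By (P3), $L\subset\bigcup_i\{x:F_i(x)\le F_i(x^0)\}$. Thus $L$ is bounded whenever all the $F_i$ are coercive. For the exponential scalarization, one coercive $F_i$ is enough.

**Corollary 1 (Whole sequence)** *In the setting of Theorem 1, let $L$ be bounded. Then $\{x^k\}$ converges to a weak Pareto point in each of the following cases:*

*(i) $f(\cdot,z)$ is strictly convex for every $z$;*

*(ii) (P4) holds and $\sum_k\mu_k^{-1}\sum_{j>k}\beta_j^{-1}<\infty$, as happens for $\mu_k=1$ and $\beta_k=(k+1)^3$.*

**Proof.** In case (i), the bounded sequence $\{x^k\}$ has only one cluster point, by Theorem 1(b).

In case (ii), fix a cluster point $x^*$. The equation $\nabla_z\varphi^j(x^{j+1},z^{j+1})=0$ reads

$$z_i^j-z_i^{j+1}=z_i^jz_i^{j+1}h_i(x^{j+1},z^{j+1})/\beta_j.$$

The iterates are bounded and $h$ is continuous. So there is a constant $M$ with

$$f(x^*,z^j)-f(x^*,z^{j+1})\le\langle h(x^*,z^j),z^j-z^{j+1}\rangle\le M/\beta_j.$$

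Sum over $j>k$, and use $v_{k+1}\ge f(x^*,z^*)$ in (5) with $x=x^*$. This gives

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+\frac{2M}{\mu_k}\sum_{j>k}\frac1{\beta_j}.$$

The last term is summable in $k$, and $\|x^k-x^*\|\to0$ along a subsequence. Hence $x^k\to x^*$. ■

Theorem 1 also covers every instance in which a weak Pareto point exists and the faulty claim of [5] happens to be true. There (5) shows that $\|x^k-\bar x\|$ is nonincreasing for each weak Pareto point $\bar x$. So a cluster point exists, it is weak Pareto by (b), and it is the limit.

## 5 Multiobjective problems with inequality constraints

Constraints $G(x)\le0$, with $G:\mathbb R^n\to\mathbb R^p$ convex and $x^0$ feasible, are the case $C=\{x:G(x)\le0\}$ of Section 4. No multipliers or constraint qualifications are needed.

The later form of the method imposes the moving constraint

$$C_k=\Omega^k=\{x\in C:F(x)\le F(x^k)\}.$$

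We take the hypotheses on $f$ from [9, Section 4]. There $f$ need only be bounded below, which reduces to (P1) on adding a constant.

**Theorem 2 (Convergence with descent constraints)** *Let $f$ satisfy (P1), (P2) and (P4) on $\mathbb R^n\times\mathbb R^m_+$, and let $f(\cdot,z)$ be a strict scalar representation of $F$ for every $z\in\mathbb R^m_+$. Assume that $C_k=\Omega^k$, that $\Omega^0$ is bounded and that $\{\mu_k\}$ is bounded. Then, for any $\beta_k>0$, the sequence $\{(x^k,z^k)\}$ converges and $\lim x^k$ is weak Pareto.*

**Proof.** If $z_i^{k+1}>z_i^k$, resetting this coordinate to $z_i^k$ would lower $D$ without raising $f$, by (P4). So $z^k$ decreases to some $z^*\in\mathbb R^m_+$.

The sets $\Omega^k$ are compact and nested, so $\{x^k\}$ has a cluster point $x^*$ lying in all of them. Since $f$ is a strict representation, $f(x^*,z^{k+1})\le v_{k+1}$. Hence (5) gives

$$f(x^*,z^{k+1})-f(x,z^{k+1})\le\frac{\mu_k}2\left(\|x^k-x\|^2-\|x^{k+1}-x\|^2\right)$$

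for every $x\in C$ with $F(x)\le F(x^*)$. For $x=x^*$, this says that $\|x^k-x^*\|$ is nonincreasing, so $x^k\to x^*$. The right side therefore tends to zero for every such $x$. As $f$ is continuous in $z$ by (P4), we obtain $f(x^*,z^*)\le f(x,z^*)$. This excludes $F(x)\ll F(x^*)$. ■

## 6 Counterexamples

In this section $n=1$, $m=2$ and $C_k=C=\mathbb R$. The first example shows that the boundedness hypothesis in Theorem 1(c) cannot be omitted, even when weak Pareto points exist.

**Example 1** Let $F(x)=(x,0)$ and $f(x,z)=e^{z_1+x}+e^{z_2}$. Every point is weak Pareto, but no $f(\cdot,z)$ has a minimizer. If $\{\mu_k\}$ is bounded and $\sum_k1/\beta_k<\infty$, Theorem 1(b) forces $|x^k|\to\infty$.

The second example refutes both weakenings of the hypotheses of (GO), with strongly convex objectives and bounded iterates.

**Example 2** Let $F(x)=\big((x-1)^2,(x+1)^2\big)$, whose weak Pareto set is $[-1,1]$. Define $p(t)=q(t)=0$ for $t\le0$, and

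$$p(t)=t^2(2+\sin\log t),\qquad q(t)=t^2(2-\sin\log t)\qquad(t>0).$$

For $t>0$, their first derivatives are $t\,\big(4\pm(2\sin\log t+\cos\log t)\big)>0$. Their second derivatives are $4\pm(\sin\log t+3\cos\log t)>0$. So $p$ and $q$ are nonnegative, nondecreasing, convex and $C^1$ on $\mathbb R$. Fix $a\in\{0,1\}$, write $t=z_1-a$, and set

$$f(x,z)=z_1+\sqrt{(x-1)^2+p(t)^2}+\sqrt{(x+1)^2+q(t)^2}.$$

*The properties.* (P1) is clear, and each $f(\cdot,z)$ is a strict scalar representation of $F$. Each root is the Euclidean norm of a pair of nonnegative convex functions, which gives (P2). The $t$-derivatives of the roots vanish for $t\le0$. For $t>0$ they are continuous and lie in $[0,p'(t)]$ and $[0,q'(t)]$, respectively. Since $p'(t),q'(t)\to0$ as $t\to0$, (P4) holds, with $h_1\ge1$ and $h_2=0$.

*The minimizer in $x$.* For $t>0$, the two roots add up to the length of the broken line through $(-1,-q(t))$, $(x,0)$ and $(1,p(t))$. This length is smooth, strictly convex and $2$-Lipschitz in $x$. It is least when the line is straight, that is, at

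$$\xi(t)=\frac{q(t)-p(t)}{q(t)+p(t)}=-\frac12\sin\log t.$$

*The trajectory.* Put

$$t_k=e^{-(k+1/2)\pi},\qquad z^k=(a+t_k,1),\qquad x^k=\frac{(-1)^k}4,$$

and define

$$\mu_k=\frac{\partial_xf(x^{k+1},z^{k+1})}{x^k-x^{k+1}},\qquad\beta_k=\frac{h_1(x^{k+1},z^{k+1})}{1/z_1^{k+1}-1/z_1^k}.\tag{6}$$

Clearly $\beta_k>0$. Since $\xi(t_k)=(-1)^k/2$, the numerator of $\mu_k$ has the sign of $x^{k+1}-\xi(t_{k+1})=(-1)^k/4$. The denominator is $(-1)^k/2$, so $0<\mu_k\le4$.

The formulas (6) say that the gradient of the convex function $\varphi^k$ vanishes at $(x^{k+1},z^{k+1})$. The method therefore generates this sequence, and $\{x^k\}$ does not converge. Moreover:

- if $a=1$, then $\sum_k1/\beta_k\le\sum_k(1/z_1^{k+1}-1/z_1^k)<1$;
- if $a=0$, then the denominator of $\beta_k$ tends to infinity while its numerator stays bounded, so $\{\beta_k\}$ is bounded.

**Remark 1** For $a=1$, convergence can fail even with $\mu_k=1$. Given any strictly decreasing sequence $t_k\to0$, put $z^k=(1+t_k,1)$ and let $x^{k+1}$ solve $\partial_xf(x^{k+1},z^{k+1})=x^k-x^{k+1}$. Define $\beta_k$ by (6), so that again $\sum_k1/\beta_k<1$.

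On the compact interval $I_j=\{t:|\log t+(j+\frac12)\pi|\le\pi/3\}$ we have $(-1)^j\xi(t)\ge1/4$. Hence there is $\varepsilon_j>0$ such that $(-1)^j\partial_xf\le-\varepsilon_j$ whenever $t\in I_j$ and $(-1)^jx\le1/8$. While $t_k$ is kept decreasing inside $I_j$, the quantity $(-1)^jx^k$ gains at least $\varepsilon_j$ per step until it exceeds $1/8$. At that point, move to $I_{j+1}$. The resulting sequence $\{x^k\}$ does not converge.

## 7 Conclusions

Statement (GO) is vacuous as printed, and false once either of its conflicting hypotheses is deleted. With bounded $\mu_k$ and summable $1/\beta_k$, the single inequality (4) yields the positive limit of $z^k$, the weak Pareto property of all cluster points and, when $L$ is bounded, boundedness of the iterates.

Convergence of the whole sequence requires a further assumption. Corollary 1 provides two for the original step, and Theorem 2 obtains convergence from the descent constraint. We do not claim that the parameter condition in Corollary 1(ii) is the weakest possible.
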